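# Nearly Parametric Rates for Optimal Equilibrium Seeking in Subanalytic Stochastic Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone game can have a continuum of Nash equilibria, and iterative regularization selects the one that minimizes a strongly convex welfare loss. Under noise, balancing regularization bias against sampling error gives a rate whose exponent deteriorates with the degeneracy of the game. We show that this loss is avoidable when the game mapping and the welfare gradient are Lipschitz and the data are subanalytic near the optimal equilibrium, for example piecewise polynomial or real analytic. The agents run stochastic regularized Push-Pull over a directed network with a fixed blockwise schedule, and each extrapolates its own iterates to zero regularization. With unbiased samples of bounded variance, the error after $k$ iterations is $O(k^{-1/2}(\log k)^{2q})$ in probability, up to a factor that may be chosen to diverge arbitrarily slowly. Here $q$ is the denominator in the Puiseux expansion of the regularization trajectory, and the method does not need to know it. The constants and the initial transient depend on the instance. For every $q$, no method achieves $o(k^{-1/2}(\log k)^{2q})$ on all such games. If subanalyticity is replaced by a Hölder error bound with exponent $1/q$, no method achieves $o(k^{-1/(2q+2)})$ on the whole class.

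## I. Introduction

Markets, road networks and power grids are commonly modeled as noncooperative games. When such a game is monotone but not strictly monotone, its Nash equilibria (NEs) can form a continuum and differ widely in social cost. A designer then wants the best equilibrium, and wants the agents to find it from noisy local information by communicating with their neighbors. Qiu, Yousefian and Zhang [1] formulate this task as

$$
\min_x\ f(x)=\sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad x\in \mathrm{SOL}(X,F),\qquad F=\sum_{i=1}^m F_i. \tag{1}
$$

Here $\mathrm{SOL}(X,F)=\{x\in X: F(x)^\top(y-x)\ge0\ \forall y\in X\}$ is the solution set of a variational inequality (VI), and agent $i$ can only sample $F_i$ and $\nabla f_i$. For $X=\mathbb R^n$, monotone $F$ and strongly convex $f$, they show that regularized gradient tracking converges to the solution $x^*$. Their rates concern consensus and the distance to the Tikhonov trajectory $x_\lambda$, the zero of $F+\lambda\nabla f$. This leaves a basic question open: *How fast can agents with noisy first-order information approach the optimal equilibrium itself?*

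There are two obstacles. (i) Even in a piecewise polynomial game, $x_\lambda$ can lie at distance $\lambda^{1/q}$ from $x^*$, with $q$ large and unknown. (ii) Strong monotonicity only guarantees that $k$ samples locate $x_\lambda$ to within about $1/(\lambda\sqrt k)$. Balancing the two errors gives $k^{-1/(2q+2)}$. This is the trade-off discussed in [1] when choosing how quickly to decrease $\lambda$. We show that, for subanalytic games, it costs only a power of $\log k$, and we determine that power.

### A. Related work

Iterative regularization for monotone games and stochastic VIs was developed in [2], [3]. Rates for the objective value and the VI gap in problem (1) and its bilevel extensions appear in [4]–[8]. To control the distance to the equilibrium set, this literature adds weak sharpness or a related error bound, and the resulting exponents depend on its order; see, for example, [6]. Other selection methods include [9], [10]. The algorithms of [1] build on Push-Pull [11] and stochastic gradient tracking [12].

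Subanalyticity usually enters rate analysis through a Łojasiewicz inequality or error bound [13]. In stochastic convex optimization, such growth exponents determine minimax rates [14] and local minimax rates [15]. Those lower bounds compare a problem with alternatives that change with the sample size. They therefore leave room for a faster rate on each fixed member of a structured class.

Several ingredients of our method are classical. Extrapolation in a regularization parameter is used for linear inverse problems in [16], and for smoothing and ridge regression in [17]. The closest idea is the power series endgame of Morgan, Sommese and Wampler [18]. It computes a singular root of a noiseless analytic system by fitting a fractional power series to a homotopy path and estimating the denominator. Chebyshev designs for noisy extrapolation go back to [19]. Stable extrapolation of analytic functions is studied in [20], and Chebyshev extrapolation to a zero stepsize in [21].

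### B. Research gap and contributions

We know of no earlier method for stochastic problem (1) that approaches $x^*$ at a nearly parametric rate on all subanalytic monotone games. Our contributions are the following.

**(i)** We give a method for directed networks that uses one oracle call and one round of exchanges per iteration. It needs no problem constants. It converges almost surely for Lipschitz monotone games with smooth strongly convex welfare. On subanalytic instances its error is $O(k^{-1/2}(\log k)^{2q})$ in probability, up to an arbitrarily slowly diverging factor and with instance-dependent constants (Theorem 1). The constraint $x\in X$ leaves no smoothing bias.

**(ii)** We prove that the exponent $2q$ is optimal for every $q$, even for centralized methods that know $q$. We also prove that an error bound alone cannot give a comparable rate (Theorem 2). Thus, under noise, reducing subanalyticity to an error bound loses a power of $k$.

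**Outline of the paper.** Section II presents the method and its analysis. Section III proves the lower bounds. Section IV treats Cournot games, and Section V concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|Z\|_{\mathsf E}=(\mathsf E\|Z\|^2)^{1/2}$. The matrix $\mathbf x_k\in\mathbb R^{m\times n}$ has rows $x_{i,k}^\top$, and similarly for $\mathbf y_k$ and $\mathbf g_k$. We write $\Pi_X$ for the projection onto $X$ and $T_N$ for the Chebyshev polynomial of degree $N$. The constant $C$ may change from line to line but never depends on an iteration, block or epoch index.

## II. Stochastic setting over directed networks

We work under the following assumptions. Convexity and monotonicity are required only of the sums.

**Assumption 1.** (a) The set $X$ is closed, convex and known to all agents, and $\mathrm{SOL}(X,F)\neq\emptyset$. (b) Each $F_i$ and each $\nabla f_i$ is Lipschitz on $\mathbb R^n$. (c) On $\mathbb R^n$, $F$ is monotone and $f$ is $\mu$-strongly convex, with $\mu>0$.

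**Assumption 2.** The matrices $\mathbf R$ and $\mathbf C$ are nonnegative with positive diagonals, $\mathbf R\mathbf 1=\mathbf 1$, and $\mathbf 1^\top\mathbf C=\mathbf 1^\top$. The digraphs of $\mathbf R$ and $\mathbf C^\top$ have spanning trees with a common root. In the digraph of a matrix, $j\to i$ is an edge when entry $(i,j)$ is positive.

**Assumption 3.** The initial points are deterministic. Conditionally on the history $\mathcal F_k$ of samples drawn before iteration $k$, the samples $F_i(x_{i,k},\xi_{i,k})$ and $\nabla f_i(x_{i,k},\xi_{i,k})$ are unbiased, with variance at most $\sigma^2$.

The next assumption is needed only for the rate.

**Assumption 4.** There is a closed ball $U$ centered at $x^*$ such that $X\cap U$ and the graphs of $F|_U$ and $\nabla f|_U$ are subanalytic.

**Remark 1.** A compact set is subanalytic exactly when it is definable in the o-minimal structure $\mathbb R_{\rm an}$ [22]. Assumption 4 covers semialgebraic data, real analytic data, and their finite compositions, maxima and minima. It places no condition on the rank of a Jacobian or on the dimension of the equilibrium set.

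For $0<\lambda\le1$, define

$$
G_{i,\lambda}(x)=F_i(x)+\lambda^{-2}(x-\Pi_Xx)+\lambda\nabla f_i(x),\qquad G_\lambda=\sum_i G_{i,\lambda}.
$$

The map $G_\lambda$ is $\mu\lambda$-strongly monotone and $C\lambda^{-2}$-Lipschitz. Let $x_\lambda$ be its unique zero. For $X=\mathbb R^n$ this is the Tikhonov trajectory. The middle term is the Moreau smoothing suggested in [1], with its parameter tied to $\lambda$.

**Definition 1 (Update rules).** Fix nondecreasing positive integers $\omega_\ell\to\infty$ with $\omega_\ell\le1+\log\ell$. The iterations are divided into epochs $\ell=1,2,\dots$. Write $\omega=\omega_\ell$. Epoch $\ell$ consists of the blocks $(p,j)$ with $1\le p\le\omega$ and $1\le j\le p\ell$, in lexicographic order. Set

$$
s_{p,j}=\sin^2\frac{(2j-1)\pi}{4p\ell},\qquad
\lambda_{p,j}=\frac{s_{p,j}^{\,p}}{\omega},\qquad
B_{p,j}=\Big\lceil\frac{2^\ell}{(pj)^2}\Big\rceil .
$$

Block $(p,j)$ has $B_{p,j}$ iterations. Its iteration number $t=0,\dots,B_{p,j}-1$ uses

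$$
\lambda_k=\lambda_{p,j},\qquad \gamma_k=\frac{\omega}{\lambda_{p,j}\,(t+2^{\ell/2})}.
$$

Let $g_{i,k}$ be the sampled value of $G_{i,\lambda_k}(x_{i,k})$.

---

**Algorithm 1: Extrapolated IR-Push-Pull**

1. Start from arbitrary $x_{i,0}$ and $y_{i,0}=g_{i,0}$. For $k=0,1,\dots$, update
$$
\mathbf x_{k+1}=\mathbf R(\mathbf x_k-\gamma_k\mathbf y_k),\qquad
\mathbf y_{k+1}=\mathbf C\mathbf y_k+\mathbf g_{k+1}-\mathbf g_k. \tag{2}
$$
2. At the end of block $(p,j)$, each agent stores its current iterate as $\tilde x_{p,j}$. We suppress the agent index.
3. At the end of epoch $\ell$, for each $p\le\sqrt{\omega}$, each agent forms the interpolant
$$
P_p(\lambda)=\sum_{r=0}^{p\ell-1}b_r\lambda^{r/p},\qquad P_p(\lambda_{p,j})=\tilde x_{p,j}\quad(1\le j\le p\ell).
$$
It *accepts* $p$ if $\|P_p(\lambda_{p',j})-\tilde x_{p',j}\|\le2^{-\ell/4}$ for every block $(p',j)$ of the epoch.
4. The agent reports $P_p(0)$ for the smallest accepted $p$, or $\tilde x_{\omega,1}$ if none is accepted.

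---

Let $\hat x_{i,k}$ be the latest report of agent $i$ after $k$ iterations. Recursion (2) is the IR-Push-Pull recursion of [1] with sampled maps. Unlike the schedule in [1], ours holds $\lambda_k$ constant on blocks and revisits larger values in each epoch. It is fixed in advance and involves no stopping test. Steps 2–4 are local, store at most $\omega_\ell^2\ell$ iterates, and do not feed back into (2).

### A. Preliminaries of convergence analysis of Algorithm 1

Throughout, bounds of the form $2^{o(\ell)}$ are uniform over the blocks concerned.

**Lemma 1 (Properties of the update rules).**

(i) Epoch $\ell$ has at most $\omega_\ell^2\ell$ blocks, and between $2^\ell$ and $C2^\ell$ iterations.

(ii) We have $s_{p,j}\ge(j/(2p\ell))^2$ and $B_{p,j}\ge2^{\ell-o(\ell)}$. In all epochs up to $\ell$, we have $2^{-o(\ell)}\le\lambda_k\le1$.

(iii) Suppose a block of epoch $\ell$ starts at iteration $k_0$ and has length $B$. For $0\le t\le B$, put $k=k_0+t$ and $\tau=t+2^{\ell/2}$. Then $\gamma_{k'}\le2^{o(\ell)}(1+k-k')/\tau$ for all $k'<k$.

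*Proof.* Part (i) follows from $\sum_{p,j}(pj)^{-2}<\infty$. For (ii), use $\sin x\ge2x/\pi$ on $[0,\pi/2]$. This gives the bound on $s_{p,j}$, and hence $1/\lambda_k\le\omega(2\omega\ell)^{2\omega}=2^{o(\ell)}$. The bound on $B_{p,j}$ follows from $pj\le\omega^2\ell$.

For (iii), we have $\gamma_{k'}\le2^{o(\ell)}/\tau'$, where $\tau'\ge1$ is the value of $\tau$ used at iteration $k'$. If $k'\ge k_0$, then $\tau=\tau'+k-k'$. Otherwise $t\le k-k'$, and (i) gives $2^{\ell/2}\le C\sqrt{k+1}$ and $\sqrt{k'+1}\le C\tau'$. In both cases $\tau\le C\tau'(1+k-k')$. ∎

**Lemma 2 (Properties of the trajectory).** Let Assumption 1 hold.

(i) The trajectory is bounded on $(0,1]$, and $x_\lambda\to x^*$ as $\lambda\to0$.

(ii) Under Assumption 4, there are an integer $q\ge1$ and constants $M,A,\bar\lambda>0$ such that

$$
x_\lambda=\sum_{r\ge0}a_r\lambda^{r/q}\quad(0<\lambda\le\bar\lambda),\qquad a_0=x^*,\quad\|a_r\|\le MA^r. \tag{3}
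$$

*Proof.* (i) Let $d=\mathrm{dist}(x_\lambda,X)$. Monotonicity and $x^*\in\mathrm{SOL}(X,F)$ give

$$
F(x_\lambda)^\top(x_\lambda-x^*)\ge F(x^*)^\top(x_\lambda-x^*)\ge-\|F(x^*)\|d.
$$

Also $(x_\lambda-\Pi_Xx_\lambda)^\top(x_\lambda-x^*)\ge d^2$. Since $G_\lambda(x_\lambda)=0$,

$$
\lambda\nabla f(x_\lambda)^\top(x_\lambda-x^*)\le\|F(x^*)\|d-m\lambda^{-2}d^2\le\frac{\lambda^2\|F(x^*)\|^2}{4m}.
$$

Strong convexity now shows that $x_\lambda$ is bounded and $f(x_\lambda)\le f(x^*)+C\lambda$. The vector

$$
-F(x_\lambda)-\lambda\nabla f(x_\lambda)=m\lambda^{-2}(x_\lambda-\Pi_Xx_\lambda)
$$

is therefore bounded, and it is normal to $X$ at $\Pi_Xx_\lambda$. Hence $d\to0$, and every limit point $\bar x$ belongs to $\mathrm{SOL}(X,F)$. Since $f(\bar x)\le f(x^*)$, uniqueness of the minimizer gives $\bar x=x^*$.

(ii) On $U$ we have $\Pi_X=\Pi_{X\cap U}$, because $\Pi_X$ is nonexpansive and fixes $x^*$. For small $\lambda$, the trajectory is described by the conditions $x\in U$ and $G_\lambda(x)=0$, so it is definable in $\mathbb R_{\rm an}$. By Puiseux's theorem, a bounded function on $(0,\epsilon)$ that is definable in $\mathbb R_{\rm an}$ equals, near zero, a convergent power series in $\lambda^{1/q}$ for some integer $q$ [22], [23]. Apply this to each coordinate and take a common denominator. ∎

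**Definition 2.** The *index* of the instance is the smallest $q$ for which an expansion (3) exists.

**Lemma 3 (Chebyshev extrapolation).** Let $Q$ be an $\mathbb R^n$-valued polynomial of degree less than $N$, and let $s_j=\sin^2\frac{(2j-1)\pi}{4N}$ for $1\le j\le N$. Then:

(i) $\max_{[0,1]}\|Q^{(r)}\|\le2N(2N^2)^r\max_j\|Q(s_j)\|$ for every $r\ge0$.

(ii) $\|Q(0)\|\le\sum_{j=1}^N(2/j)\|Q(s_j)\|$.

*Proof.* By taking inner products with unit vectors, we may assume $n=1$. The points $1-2s_j=\cos\phi_j$, with $\phi_j=(2j-1)\pi/(2N)$, are the zeros of $T_N$.

By discrete orthogonality, each of the $N$ coefficients of $Q$ in the basis $T_r(1-2s)$ has absolute value at most $2\max_j|Q(s_j)|$. This proves (i) for $r=0$. The other cases follow from Markov's inequality, $\max_{[0,1]}|Q'|\le2N^2\max_{[0,1]}|Q|$ [24].

The Lagrange weight of node $j$ at $s=0$ is

$$
\frac{T_N(1)}{T_N'(\cos\phi_j)(1-\cos\phi_j)}=\frac{(-1)^{j-1}}{N}\cot\frac{\phi_j}{2}.
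$$

Its absolute value is at most $4/((2j-1)\pi)\le2/j$, which proves (ii). ∎

We use the following facts from [11]. Under Assumption 2 there are probability vectors $u,v$ with $u^\top\mathbf R=u^\top$, $\mathbf Cv=v$ and $\theta:=u^\top v>0$. The matrices $\tilde{\mathbf R}=\mathbf R-\mathbf 1u^\top$ and $\tilde{\mathbf C}=\mathbf C-v\mathbf 1^\top$ have spectral radius below one. Thus $\|\tilde{\mathbf R}^k\|+\|\tilde{\mathbf C}^k\|\le C\varrho^k$ for some $\varrho<1$.

**Lemma 4 (Decomposition of the tracker).** Define $\mathbf w_0=0$ and $\mathbf w_{k+1}=\tilde{\mathbf C}\mathbf w_k+(\mathbf I-v\mathbf 1^\top)\mathbf g_k$. Then

$$
\mathbf y_k=v\mathbf 1^\top\mathbf g_k+\mathbf w_{k+1}-\mathbf w_k.
$$

*Proof.* We have $\mathbf 1^\top\mathbf w_k=0$, so the claim is equivalent to $\mathbf y_k-\mathbf g_k=(\mathbf C-\mathbf I)\mathbf w_k$. Both sides vanish at $k=0$. Both satisfy the recursion $\mathbf h_{k+1}=\mathbf C\mathbf h_k+(\mathbf C-\mathbf I)\mathbf g_k$. ∎

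### B. Convergence and rate analysis of Algorithm 1

We first bound the error of the stored iterates. To obtain the sharp power of $\log k$, this bound must contain no factor $\log B$.

**Proposition 1.** Let Assumptions 1–3 hold. For all large $\ell$, every agent and every block of epoch $\ell$ satisfy

$$
\|\tilde x_{p,j}-x_{\lambda_{p,j}}\|_{\mathsf E}\le\frac{C\sqrt{\omega_\ell}}{\lambda_{p,j}\sqrt{B_{p,j}}}.
$$

*Proof.* Fix a block with parameter $\lambda$, length $B$ and first iteration $k_0$. For $0\le t\le B$, write $k=k_0+t$ and

$$
\tau_t=t+2^{\ell/2},\qquad\alpha_t=\frac{\omega}{\lambda\tau_t},\qquad z_t=(\mathbf x_k+\alpha_t\mathbf w_k)^\top u,\qquad e_t=\|z_t-x_\lambda\|_{\mathsf E}.
$$

Then $\alpha_t=\gamma_k$ for $t<B$, and $z_t$ is $\mathcal F_k$-measurable. Let $K=1+\max_{k'\le k_0+B}\|\mathbf x_{k'}\|_{\mathsf E}$. This number is finite, because the maps grow at most linearly and the noise has bounded variance. The constants below do not depend on $K$.

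*Step 1: Consensus.* By Lemma 1(ii) and Lemma 4, for $k'<k_0+B$ the $\|\cdot\|_{\mathsf E}$-norms of $\mathbf g_{k'}$, $\mathbf w_{k'+1}$ and $\mathbf y_{k'}$ are at most $2^{o(\ell)}K$. From (2), for $k\ge1$,

$$
(\mathbf I-\mathbf 1u^\top)\mathbf x_k=\tilde{\mathbf R}^k\mathbf x_0-\sum_{k'<k}\gamma_{k'}\tilde{\mathbf R}^{k-k'}\mathbf y_{k'}.
$$

Use Lemma 1(iii), the bound $\tau_t\le C(k+1)$, and $\sum_r(1+r)\varrho^r<\infty$. They give

$$
\|\mathbf x_k-\mathbf 1z_t^\top\|_{\mathsf E}\le2^{o(\ell)}K/\tau_t. \tag{4}
$$

*Step 2: A recursive bound.* By (2) and Lemma 4,

$$
z_{t+1}=z_t-\theta\alpha_t\sum_i g_{i,k}+(\alpha_{t+1}-\alpha_t)\mathbf w_{k+1}^\top u.
$$

By (4) and $|\alpha_{t+1}-\alpha_t|\le\omega/(\lambda\tau_t^2)$, this can be written as

$$
z_{t+1}=z_t-\theta\alpha_t\big(G_\lambda(z_t)+\zeta_t\big)+\delta_t,
$$

where $\mathsf E[\zeta_t\mid\mathcal F_k]=0$, $\|\zeta_t\|_{\mathsf E}\le C$ and $\|\delta_t\|_{\mathsf E}\le2^{o(\ell)}K/\tau_t^2$.

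Put $b=\theta\mu\omega/2$, and let $L_\lambda\le2^{o(\ell)}$ be the Lipschitz constant of $G_\lambda$. Since $\alpha_t\le2^{-\ell/2+o(\ell)}$, for large $\ell$ we have $\theta\alpha_tL_\lambda^2\le\mu\lambda$ and $4\le b\le\tau_0/2$. Strong monotonicity then yields

$$
\|z_t-\theta\alpha_tG_\lambda(z_t)-x_\lambda\|^2\le(1-2b/\tau_t)\|z_t-x_\lambda\|^2.
$$

Consequently,

$$
e_{t+1}\le\big((1-2b/\tau_t)e_t^2+C\alpha_t^2\big)^{1/2}+2^{o(\ell)}K/\tau_t^2.
$$

Square this inequality using $(x+y)^2\le(1+b/\tau_t)x^2+(1+\tau_t/b)y^2$. The last term contributes at most $2^{o(\ell)}K^2/\tau_t^3\le K^2/\tau_t^2$. Hence

$$
e_{t+1}^2\le(1-b/\tau_t)e_t^2+D/\tau_t^2,\qquad D=CK^2\omega^2/\lambda^2.
$$

*Step 3: Solving the recursion.* Since $b\ge4$, we have

$$
1-\frac b\tau\le\Big(\frac{\tau}{\tau+1}\Big)^4,\qquad\frac1\tau-\frac{b}{2\tau^2}\le\frac1{\tau+1}.
$$

Induction gives $e_t^2\le e_0^2(\tau_0/\tau_t)^4+2D/(b\tau_t)$, and so

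$$
e_t\le e_0\Big(\frac{\tau_0}{\tau_t}\Big)^2+\frac{CK\sqrt\omega}{\lambda\sqrt{\tau_t}}. \tag{5}
$$

By (4) and Lemma 2(i), $e_0\le CK$. Moreover, $(\tau_0/\tau_B)^2\le2^\ell/B^2\le B^{-1/2}$ for large $\ell$. Combining (4) and (5),

$$
\|\mathbf x_{k_0+B}-\mathbf 1x_\lambda^\top\|_{\mathsf E}\le\frac{CK\sqrt\omega}{\lambda\sqrt B}. \tag{6}
$$

*Step 4: Boundedness of $K$.* Consider a late block, and let $K_-\le K$ be the value of $K$ for the preceding block. By (6) for that block and Lemma 2(i), $\|\mathbf x_{k_0}\|_{\mathsf E}\le C+o(1)K$. Then (4) gives $e_0\le C+o(1)K$.

Since $\sqrt\omega/(\lambda\sqrt{\tau_0})\le2^{-\ell/4+o(\ell)}$, (4) and (5) give $\|\mathbf x_k\|_{\mathsf E}\le C+o(1)K$ throughout the block. Thus $K\le\max\{K_-,\,C+K/2\}$, which implies $K\le\max\{K_-,2C\}$. Therefore $K$ is bounded over all blocks, and (6) proves the claim. ∎

Let $\mathcal G_\ell$ be the event that $\|\tilde x_{p,j}-x_{\lambda_{p,j}}\|\le2^{-\ell/3}$ for all agents and all blocks of epoch $\ell$. Proposition 1, Lemma 1 and Chebyshev's inequality give

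$$
\mathsf P(\mathcal G_\ell^c)\le2^{-\ell/3+o(\ell)}. \tag{7}
$$

We next show that the test recovers the index and that extrapolation amplifies the noise by only $\ell^{2q}$.

**Proposition 2.** Let Assumptions 1–4 hold, and let $q$ be the index. For all large $\ell$ and every agent:

(i) On $\mathcal G_\ell$, the smallest accepted value is $q$.

(ii) $\|P_q(0)-x^*\|_{\mathsf E}\le C\omega_\ell^{3/2}\,\ell^{2q}\,2^{-\ell/2}$.

*Proof.* Take $\ell$ so large that $\omega\ge\max\{q^2,\,1/\bar\lambda,\,(2A)^q\}$. Let $H(\lambda)=\sum_{r<q\ell}a_r\lambda^{r/q}$. By (3),

$$
H(0)=x^*,\qquad\|x_\lambda-H(\lambda)\|\le2M2^{-\ell}\quad(0<\lambda\le1/\omega). \tag{8}
$$

The function $Q(s)=(P_q-H)(s^q/\omega)$ is a polynomial of degree less than $q\ell$.

(i) On $\mathcal G_\ell$, Lemma 3(i) gives $\max_{[0,1]}\|Q\|\le C\ell2^{-\ell/3}$. Together with (8), this shows that $q$ is accepted for large $\ell$.

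Now fix $p<q$. Since $q$ is minimal, there is an $r$, independent of $\ell$, with $a_r\neq0$ and $r/q\notin\frac1p\mathbb Z$. The function

$$
W(s)=(P_p-H)(s^{pq}/\omega)
$$

is a polynomial of degree less than $pq\ell$. Its coefficient of $s^{rp}$ is $-a_r\omega^{-r/q}$, because $P_p$ contains no term $\lambda^{r/q}$.

Suppose $p$ is accepted. The blocks $(pq,j)$ belong to the epoch, since $pq\le\omega$. On $\mathcal G_\ell$ we then have $\|W(s_{pq,j})\|\le C2^{-\ell/4}$ for all $j$. Apply Lemma 3(i) to the derivative of order $rp$ at zero:

$$
\|a_r\|\,\omega^{-r/q}\le C\ell^{2rp+1}2^{-\ell/4}.
$$

This is false for large $\ell$. Hence every $p<q$ is rejected.

(ii) Apply Lemma 3(ii) to $Q$, followed by (8), Proposition 1 and Lemma 1(ii):

$$
\begin{aligned}
\|P_q(0)-x^*\|_{\mathsf E}
&\le\sum_{j=1}^{q\ell}\frac2j\left(C\omega^{3/2}\Big(\frac{2q\ell}{j}\Big)^{2q}\frac{qj}{2^{\ell/2}}+2M2^{-\ell}\right)\\
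&\le C\omega^{3/2}\ell^{2q}2^{-\ell/2}\sum_{j\ge1}j^{-2q}.
\end{aligned}
$$

The series converges because $q\ge1$. ∎

We can now state the main result.

**Theorem 1 (Convergence statements for (1) over digraphs).** Consider Algorithm 1 under Assumptions 1–3, and fix an agent $i$.

(i) [Asymptotic convergence] Almost surely, $\hat x_{i,k}\to x^*$.

Suppose also that Assumption 4 holds, and let $q$ be the index.

(ii) [Rate in probability] There are $C$ and $k_*$, depending on the instance and on the sequence $(\omega_\ell)$, such that for all $k\ge k_*$ and $\beta>0$,

$$
\mathsf P\left(\|\hat x_{i,k}-x^*\|>\beta\,\omega_{\lfloor\log_2k\rfloor}^{3/2}\,\frac{(\log k)^{2q}}{\sqrt k}\right)\le\frac{C}{\beta^2}+k^{-1/4}.
$$

(iii) [Almost sure rate] Almost surely, the agent selects $p=q$ in all but finitely many epochs, and

$$
\|\hat x_{i,k}-x^*\|=O\big(k^{-1/2}(\log k)^{2q+1}\big).
$$

*Proof.* By (7) and the Borel–Cantelli lemma, almost surely $\mathcal G_\ell$ holds for all large $\ell$.

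(i) On these events the stored iterates are bounded, and $\tilde x_{\omega,1}\to x^*$ by Lemma 2(i). It remains to treat epochs in which some $p\le\sqrt\omega$ is accepted.

Let $Q(s)=P_p(s^p/\omega)$ and $s_*=s_{\omega,1}^{\,\omega/p}$. Since $s_{\omega,1}\le\ell^{-2}$, we have $s_*\le\ell^{-2\sqrt\omega}$. Acceptance gives $\|Q(s_*)-\tilde x_{\omega,1}\|\le2^{-\ell/4}$. Lemma 3(i) gives $\max_{[0,1]}\|Q'\|\le C(\omega\ell)^3$. Therefore

$$
\|P_p(0)-\tilde x_{\omega,1}\|\le2^{-\ell/4}+C(\omega\ell)^3\ell^{-2\sqrt\omega}\to0.
$$

(ii) If $\ell$ is the last epoch completed after $k$ iterations, then $2^\ell\le k\le C2^\ell$. Combine (7), Proposition 2 and Chebyshev's inequality.

(iii) The first claim follows from Proposition 2(i). By Proposition 2(ii),

$$
\mathsf P\big(\|P_q(0)-x^*\|>\ell^{2q+1}2^{-\ell/2}\big)\le C\omega_\ell^3/\ell^2.
$$

These probabilities are summable, so the second claim follows from the Borel–Cantelli lemma. ∎

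**Remark 2.** The sequence $\omega_\ell$ may diverge as slowly as desired. Propositions 1 and 2 use its divergence only to ensure

$$
\omega\ge\max\{8/(\theta\mu),\ q^2,\ 1/\bar\lambda,\ (2A)^q\}.
$$

If such an integer is known, it can be used in every epoch. The rate in part (ii) then becomes $k^{-1/2}(\log k)^{2q}$, with no additional factor.

**Remark 3.** Take $m=1$, $F=\nabla g$ and $f=\frac12\|x\|^2$. Theorem 1 then estimates the least-norm minimizer of a subanalytic convex function $g$ with Lipschitz gradient, provided a minimizer exists. The rate is $k^{-1/2}$ up to logarithms, however flat $g$ is near its minimizers.

## III. Lower bounds in the stochastic setting

In this section $n=2$, $m=1$, $X=\mathbb R^2$, and $f(x)=\frac12\|x\|^2$ is known. A query at $x$ returns $F(x)+\xi$, with fresh noise $\xi\sim N(0,I)$. A *method* is any measurable, possibly randomized, rule that chooses queries adaptively and reports $\hat x_k$ after $k$ of them. The bounds also apply to networks: with $F_i=F/m$ and $f_i=f/m$, each distributed iteration can be simulated with $m$ queries.

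The hard games are obtained by twisting a disk of equilibria about the origin. The angle of the twist depends on the distance from the optimal equilibrium. This moves $x^*$ along a level curve of $f$ while changing $F$ very little.

Fix $q\ge1$. Let $\mathcal V$ be the Banach space of $C^1$ functions $\varphi:[0,\infty)\to\mathbb R$ that vanish on $[1,\infty)$, have locally Lipschitz derivative on $(0,\infty)$, and have finite norm

$$
\|\varphi\|_{\mathcal V}=\sup|\varphi|+\sup|\varphi'|+\operatorname*{ess\,sup}_{\rho>0}\rho|\varphi''(\rho)|.
$$

Call $\varphi$ *admissible* if $\|\varphi\|_{\mathcal V}\le\delta_0$, where $\delta_0\le1/2$ is a small absolute constant. Put $c(\rho)=(\cos\varphi(\rho),\sin\varphi(\rho))$. For each $x$, the map $\rho\mapsto\|x-c(\rho)\|$ is a contraction of $[0,\infty)$. Its fixed point $\rho(x)$ is $2$-Lipschitz in $x$. Define

$$
h(x)=\rho(x)^2-\tfrac12(\|x\|^2-1),\qquad F_\varphi(x)=\min\{1,h(x)_+\}^q\,\nabla h(x),
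$$

where $h_+=\max\{h,0\}$. For $\varphi=0$, the zero set of $F_\varphi$ is the unit disk centered at $(2,0)$.

**Lemma 5 (Properties of the hard games).** If $\delta_0$ is small enough, the following hold for every admissible $\varphi$.

(i) $F_\varphi$ is the Lipschitz gradient of a convex function. Its zero set is $S=\{h\le0\}$, and $x^*=c(0)$.

(ii) For some $\eta>0$ and all $x$,

$$
\|F_\varphi(x)\|\ge\eta\min\{1,\mathrm{dist}(x,S)\}^q. \tag{9}
$$

(iii) We have $\|x_\lambda-x^*\|=O(\lambda^{1/q})$. If $\varphi$ extends analytically to a neighborhood of zero, then Assumption 4 holds and the index is $q$.

*Proof.* (i) Let $z=x-c(\rho(x))$, so that $\|z\|=\rho(x)$. Implicit differentiation gives

$$
\nabla(\rho^2)(x)=\Psi\big(z,c'(\|z\|)\big),\qquad\Psi(z,b)=\frac{2\|z\|z}{\|z\|+z^\top b},\quad\Psi(0,b)=0.
$$

The formula also holds at $z=0$, since $\rho(x)^2\le4\|x-c(0)\|^2$.

For $\|b\|\le1/2$, the map $z\mapsto\Psi(z,b)-2z$ is positively homogeneous of degree one. Its derivative on the unit circle is $O(\|b\|)$, so it is $C\|b\|$-Lipschitz. Also, for $\|b\|,\|b'\|\le1/2$,

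$$
\|\Psi(z,b)-\Psi(z,b')\|\le C\|z\|\,\|b-b'\|. \tag{10}
$$

We have $\|c'\|\le\delta_0$ and $\rho\|c''(\rho)\|\le2\delta_0$ almost everywhere. Hence $\rho\|c'(\rho)-c'(\rho')\|\le2\delta_0(\rho'-\rho)$ for $\rho\le\rho'$. It follows that

$$
z\mapsto\Psi\big(z,c'(\|z\|)\big)-2z\quad\text{is }C\delta_0\text{-Lipschitz}. \tag{11}
$$

Thus $\nabla h(x)-x=-2c(\rho(x))+(\Psi-2z)$ is $C\delta_0$-Lipschitz in $x$. Choose $\delta_0$ so that this constant is at most $1/2$. Then $h$ is $\frac12$-strongly convex with Lipschitz gradient.

The map $F_\varphi$ is the gradient of a convex nondecreasing function of $h$. It is Lipschitz because $\{h\le1\}$ is compact and $F_\varphi=\nabla h$ outside that set.

Since $h(c(0))=0$ and $\nabla h(c(0))=-c(0)\ne0$, we have $\min h<0$. The zero set of $F_\varphi$ is therefore $\{h\le0\}$. On this set $\|x\|^2\ge1+2\rho(x)^2$, so its least-norm point is $c(0)$.

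(ii) On $\{h\ge0\}$, strong convexity gives $\|\nabla h\|^2\ge-\min h>0$. For $x\notin S$, the vector $x-\Pi_Sx$ is a positive multiple of $\nabla h(\Pi_Sx)$. Convexity then gives $h(x)\ge\|\nabla h(\Pi_Sx)\|\,\mathrm{dist}(x,S)$. These two bounds imply (9).

(iii) For $0<\rho<1/2$, consider $x=(1-\rho)c(\rho)$. Then $\rho(x)=\rho$, and $z=-\rho c(\rho)$ is orthogonal to $c'(\rho)$. Hence

$$
h(x)=\rho+\rho^2/2,\qquad\nabla h(x)=-(1+\rho)c(\rho).
$$

It follows that $x=x_\lambda$ for

$$
\lambda=(\rho+\rho^2/2)^q\,\frac{1+\rho}{1-\rho}.
$$

By the inverse function theorem, $\rho$ is an analytic function of $\lambda^{1/q}$ near zero, with $\rho=\lambda^{1/q}+O(\lambda^{2/q})$. This proves the bound on $\|x_\lambda-x^*\|$.

If $\varphi$ is analytic at zero, then $\rho(\cdot)$, $h$ and $F_\varphi$ are definable in $\mathbb R_{\rm an}$ near $x^*$. In this case $x_\lambda$ is a convergent series in $\lambda^{1/q}$. The coefficient of $\lambda^{1/q}$ is $c'(0)-c(0)\ne0$, so the index is $q$. ∎

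**Lemma 6 (Sensitivity of the mapping).** If $\varphi$ and $\varphi+P$ are admissible, then

$$
\sup_x\|F_{\varphi+P}(x)-F_\varphi(x)\|\le C\sup_{0\le\rho\le1}\big(\rho+|P(\rho)|\big)^q\big(|P(\rho)|+\rho|P'(\rho)|\big),
$$

where $C$ depends only on $q$.

*Proof.* Fix $x$, and mark the quantities for $\varphi+P$ with a tilde. Evaluate $P$ and $P'$ at $\rho=\rho(x)$. We have

$$
|\tilde\rho-\rho|\le\|\tilde z-z\|\le\tfrac12|\tilde\rho-\rho|+|P|,
$$

so both differences are at most $2|P|$. If $\rho\ge1$, the two mappings agree at $x$.

Suppose $\rho<1$. Since $|\|x\|-1|\le\rho$, both $|h|$ and $|\tilde h|$ are at most $C(\rho+|P|)$, and both gradients are bounded. Moreover,

$$
|\tilde h-h|=|\tilde\rho^2-\rho^2|\le4(\rho+|P|)|P|.
$$

Finally, $\|\tilde c'(\rho)-c'(\rho)\|\le|P'|+|P|$. Thus (10) and (11) give

$$
\|\nabla\tilde h-\nabla h\|\le C(|P|+\rho|P'|).
$$

Substituting these bounds into the definition of $F_\varphi$ proves the claim. ∎

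The next theorem produces one fixed hard game for each method. It therefore applies to guarantees with instance-dependent constants, such as Theorem 1.

**Theorem 2 (Lower bounds for (1)).** Fix $q\ge1$, a method, and a positive sequence $\varepsilon_k$. In each of the following cases there is a monotone Lipschitz mapping $F$ on $\mathbb R^2$ with

$$
\limsup_{k\to\infty}\ \mathsf P\big(\|\hat x_k-x^*\|>\varepsilon_k\big)\ge\tfrac13 .
$$

(i) [Subanalytic games] The sequence satisfies $\varepsilon_k=o(k^{-1/2}(\log k)^{2q})$. Here $F$ can be chosen to satisfy Assumption 4 with index $q$.

(ii) [Games with an error bound] The sequence satisfies $\varepsilon_k=o(k^{-1/(2q+2)})$. Here $F$ can be chosen to satisfy (9) and $\|x_\lambda-x^*\|=O(\lambda^{1/q})$.

*Proof.* Fix a piecewise polynomial $C^2$ function $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$.

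For (ii), the family of games is indexed by all admissible $\varphi\in\mathcal V$. For (i), we take $\varphi=\chi\psi$, where $\psi(\rho)=\sum_r\psi_r\rho^r$ ranges over a small closed ball of the Banach algebra with norm $\|\psi\|_{\mathcal A}=\sum_r|\psi_r|2^r$. These functions are admissible because $\|\chi\psi\|_{\mathcal V}\le C\|\psi\|_{\mathcal A}$. By Lemma 5, each family has the required properties.

*Step 1: Reduction to a uniform guarantee.* Let $\mathsf P_\varphi^k$ be the joint law of the first $k$ queries, their answers and the report. The chain rule for relative entropy and Pinsker's inequality [25] give

$$
\mathrm{TV}(\mathsf P_\varphi^k,\mathsf P_{\tilde\varphi}^k)\le\tfrac12\sqrt k\,\sup_x\|F_\varphi(x)-F_{\tilde\varphi}(x)\|. \tag{12}
$$

By Lemma 6, this law is continuous in total variation as a function of the parameter. The point $x^*=c(0)$ is also continuous in the parameter. By Fatou's lemma, the failure probability $\mathsf P_\varphi^k(\|\hat x_k-x^*\|>\varepsilon_k)$ is therefore lower semicontinuous.

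Suppose the conclusion fails. Let $E_N$ be the set of parameters whose failure probability is at most $1/3$ for all $k\ge N$. These sets are closed and cover the parameter ball. By Baire's theorem, some $E_N$ contains an open ball of the Banach space. Let $\varphi_0$ correspond to its center.

It now suffices to find, for some $k\ge N$, a perturbation $\varphi_0+P$ in that ball such that

$$
\mathrm{TV}(\mathsf P_{\varphi_0}^k,\mathsf P_{\varphi_0+P}^k)\le\tfrac14,\qquad4\varepsilon_k<P(0)\le1. \tag{13}
$$

Indeed, the two optimal equilibria are then at distance $2\sin(P(0)/2)>2\varepsilon_k$. The two success events are disjoint, and each has probability at least $2/3$ under its own law. This forces the total variation distance to be at least $1/3$, a contradiction.

*Step 2: The perturbation for (i).* For an integer $r\ge1$, consider the Fejér polynomial

$$
J_r(\rho)=\frac{1-T_r(1-\rho)}{r^2\rho}.
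$$

On $[-1,1]$ we have $|T_r|\le1$ and $|T_r'|\le r^2$, with $T_r(1)=1$ and $T_r'(1)=r^2$. Hence $J_r(0)=1$ and, on $[0,1]$,

$$
0\le J_r\le1,\qquad(\rho+r^{-2})J_r\le3r^{-2},\qquad|\rho J_r'|=\big|r^{-2}T_r'(1-\rho)-J_r\big|\le2.
$$

The three-term recurrence gives $\|T_r(1-\rho)\|_{\mathcal A}\le7^r$, and thus $\|J_r^{q+1}\|_{\mathcal A}\le7^{(q+1)r}$. For a small constant $\kappa>0$, choose

$$
r=\Big\lfloor\frac{\log k}{4(q+1)\log7}\Big\rfloor,\qquad\Delta=\frac{\kappa r^{2q}}{\sqrt k},\qquad P=\Delta\,\chi J_r^{q+1}.
$$

Then $\|\Delta J_r^{q+1}\|_{\mathcal A}\le\kappa r^{2q}k^{-1/4}\to0$. So for large $k$ the perturbation lies in the ball from Step 1, and $\Delta\le r^{-2}$.

Since $|P|+\rho|P'|\le C\Delta J_r^q$, Lemma 6 gives

$$
\sup_x\|F_{\varphi_0+P}(x)-F_{\varphi_0}(x)\|\le C\Delta\sup_{0\le\rho\le1}\big((\rho+r^{-2})J_r(\rho)\big)^q\le\frac{C\kappa}{\sqrt k}.
$$

For small $\kappa$, (12) gives the first condition in (13). The second holds for large $k$, because $P(0)=\Delta\to0$ and $\varepsilon_k=o(\Delta)$.

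*Step 3: The perturbation for (ii).* Let $w=k^{-1/(2q+2)}$ and $P(\rho)=\kappa w\chi(\rho/w)$. Then $\|P\|_{\mathcal V}\le C\kappa$, so for small fixed $\kappa$ the perturbation lies in the ball from Step 1. Lemma 6 bounds the change in the mapping by $C\kappa w^{q+1}=C\kappa/\sqrt k$. Since $P(0)=\kappa w$ and $\varepsilon_k=o(w)$, (13) holds for small $\kappa$ and large $k$. ∎

**Remark 4.** Theorems 1 and 2(i) determine the optimal rate on subanalytic games of index $q$, up to an arbitrarily slowly diverging factor. The two families in Theorem 2 have the same error bound exponent and the same order of regularization bias. Their polynomially different rates come from analyticity alone.

## IV. Application to Cournot games

In the stochastic Cournot game of [1], player $i$ chooses $x_i$ in a bounded interval and has cost

$$
\tfrac12a_ix_i^2+b_i(\xi_i)x_i+x_i\sum_{j\ne i}c_{ij}x_j.
$$

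The welfare loss is the total expected cost plus a quadratic term. The mapping $F$ is affine, $f$ is quadratic and $X$ is a box. In the smoothed variant used in [1], $X=\mathbb R^m$ and both $F$ and $\nabla f$ are piecewise affine. The following lemma covers both versions.

**Lemma 7.** Let Assumption 1 hold. If $X$ is polyhedral and $F$ and $\nabla f$ are piecewise affine with finitely many pieces, then Assumption 4 holds and the index is one.

*Proof.* The data are semialgebraic, so Assumption 4 holds. Cover $\mathbb R^n$ by finitely many full-dimensional polyhedra on each of which $F$, $\nabla f$ and $\Pi_X$ are affine. For each polyhedron, the set of $\lambda$ for which it contains $x_\lambda$ is semialgebraic. Hence one polyhedron contains $x_\lambda$ for all small $\lambda$.

On that polyhedron, $G_\lambda(x)=\mathbf A(\lambda)x+b(\lambda)$, with entries rational in $\lambda$. Strong monotonicity makes $\mathbf A(\lambda)$ invertible. Thus $x_\lambda$ is rational in $\lambda$ near zero. It is bounded by Lemma 2(i), so it extends analytically to $\lambda=0$. ∎

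Under Assumptions 1–3, every agent therefore estimates the optimal Cournot equilibrium at rate $k^{-1/2}\log^2k$ in probability, up to the slowly diverging factor in Theorem 1. The agents need not know the rank of the game matrix or the active constraints. We do not claim that $\log^2k$ is necessary within this piecewise affine subclass.

## V. Concluding remarks

For subanalytic monotone games with Lipschitz mappings and smooth strongly convex welfare, the optimal equilibrium can be estimated over a directed network at a nearly parametric rate. Degeneracy changes only the power of the logarithm, and the optimal power is twice the Puiseux index. The recursion itself is regularized gradient tracking. The gain comes from the schedule and from local extrapolation of past iterates.

The guarantee is asymptotic for each fixed game. The transient can be very long when the index is large or the expansion (3) has a small radius of convergence, and we have not tested the method numerically. It remains open whether the slowly diverging factor can be removed without any knowledge of the instance.

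## References

[1] Y. Qiu, F. Yousefian, and B. Zhang, "Iteratively regularized gradient tracking methods for optimal equilibrium seeking," arXiv:2411.18883, 2024.

[2] A. Kannan and U. V. Shanbhag, "Distributed computation of equilibria in monotone Nash games via iterative regularization techniques," *SIAM J. Optim.*, 22, 2012.

[3] J. Koshal, A. Nedić, and U. V. Shanbhag, "Regularized iterative stochastic approximation methods for stochastic variational inequality problems," *IEEE Trans. Automat. Control*, 58, 2013.

[4] H. D. Kaushik and F. Yousefian, "A method with convergence rates for optimization problems with variational inequality constraints," *SIAM J. Optim.*, 31, 2021.

[5] A. Jalilzadeh, F. Yousefian, and M. Ebrahimi, "Stochastic approximation for estimating the price of stability in stochastic Nash games," *ACM Trans. Model. Comput. Simul.*, 34, 2024.

[6] S. Samadi and F. Yousefian, "Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities," arXiv:2307.12511.

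[7] M. Khalafi and D. Boob, "Regularized operator extrapolation method for stochastic bilevel variational inequality problems," arXiv:2505.09778, 2025.

[8] P. Dvurechensky, M. Marschner, S. Shtern, and M. Staudigl, "Extragradient methods with complexity guarantees for hierarchical variational inequalities," arXiv:2512.20791, 2025.

[9] E. Benenati, W. Ananduta, and S. Grammatico, "Optimal selection and tracking of generalized Nash equilibria in monotone games," *IEEE Trans. Automat. Control*, 68, 2023.

[10] T. Tatarenko and L. Wey Hacker, "Tikhonov regularization for monotone v-GNE problems with non-linear constraints," arXiv:2611.36188, 2026.

[11] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," *IEEE Trans. Automat. Control*, 66, 2021.

[12] S. Pu and A. Nedić, "Distributed stochastic gradient tracking methods," *Math. Program.*, 187, 2021.

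[13] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, 17, 2007.

[14] A. Ramdas and A. Singh, "Optimal rates for stochastic convex optimization under Tsybakov noise condition," *Proc. ICML*, 2013.

[15] S. Chatterjee, J. Duchi, J. Lafferty, and Y. Zhu, "Local minimax complexity of stochastic convex optimization," *Proc. NeurIPS*, 2016.

[16] C. W. Groetsch and J. T. King, "Extrapolation and the method of regularization for generalized inverses," *J. Approx. Theory*, 25, 1979.

[17] F. Bach, "On the effectiveness of Richardson extrapolation in data science," *SIAM J. Math. Data Sci.*, 3, 2021.

[18] A. P. Morgan, A. J. Sommese, and C. W. Wampler, "A power series method for computing singular solutions to nonlinear analytic systems," *Numer. Math.*, 63, 1992.

[19] P. G. Hoel and A. Levine, "Optimal spacing and weighting in polynomial prediction," *Ann. Math. Statist.*, 35, 1964.

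[20] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Found. Comput. Math.*, 19, 2019.

[21] G. Rendon, J. Watkins, and N. Wiebe, "Improved accuracy for Trotter simulations using Chebyshev interpolation," *Quantum*, 8, 2024.

[22] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, 84, 1996.

[23] W. Pawłucki, "Le théorème de Puiseux pour une application sous-analytique," *Bull. Polish Acad. Sci. Math.*, 32, 1984.

[24] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed., Wiley, 1990.

[25] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
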